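\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lt}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\erk}{erk}
\newcommand{\sqrtrank}{\rank_{\surd}}
\newcommand{\SVP}{\mathrm{GapSVP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}

\title{Inapproximability of the Square Root Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The square root rank of a nonnegative matrix $M$ is the least rank of a real matrix whose entrywise square is $M$. Fawzi, Gouveia, Parrilo, Robinson and Thomas proved that it is NP-hard to compute. We show that for $n\times n$ matrices and every small $\varepsilon>0$ it is NP-hard to distinguish square root rank at most $n^{\varepsilon}$ from square root rank above $n^{1/2-\varepsilon}$. Distinguishing $n^{\varepsilon}$ from $n^{1-\varepsilon}$ is at least as hard as approximating the length of a shortest lattice vector within a polynomial factor. The exponent in the second result is optimal, and both reductions are deterministic.
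\end{abstract}

\maketitle

\section{Introduction}

To factor a matrix is to attach vectors to its rows and columns whose inner products reproduce the entries. The smallest dimension in which this can be done is easy to compute, but conditions on the factors often make the problem much harder. In a \emph{positive semidefinite (psd) factorization} of a nonnegative matrix $M$ one requires $M_{ij}=\operatorname{trace}(A_iB_j)$ with psd matrices $A_i,B_j$. If the factors have rank at most one, say $A_i=a_ia_i^T$ and $B_j=b_jb_j^T$, this reads $M_{ij}=(a_i^Tb_j)^2$. The smallest size of such a factorization is the \emph{square root rank}
\[
\sqrtrank(M)=\min\{\rank(F)\,:\,F\text{ real},\ F\circ F=M\},
\]
where $\circ$ is the entrywise product. It is a basic upper bound on psd rank \cite[Section~5]{FGPRT}, and it characterizes the polytopes whose semidefinite lifts are as small as their dimension allows \cite{GRT}.

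Fawzi, Gouveia, Parrilo, Robinson and Thomas proved that computing $\sqrtrank$ is NP-hard \cite[Theorem~5.6]{FGPRT}. Gillis, Saha, Sicilia and Vandaele \cite{GSSV} recently showed that this remains true for matrices with bounded integer entries, and gave a polynomial-time algorithm for each fixed value of the rank. In both reductions the two possible answers differ by one. Shitov \cite{Shi} settled the complexity of computing psd rank exactly. We know of no published hardness of approximation result for square root rank.

Our theorem has two parts, and the second uses a standard lattice problem. In $\SVP_\gamma$ one is given a basis of a rational lattice in $\RR^d$ and a number $\rho>0$. The task is to distinguish $\lambda_1\le\rho$ from $\lambda_1>\gamma\rho$, where $\lambda_1$ is the Euclidean length of a shortest nonzero lattice vector.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1/4$. Consider $n\times n$ matrices $M$ with $\rank(M)\le n^\varepsilon$ whose entries are squares of integers, written in binary.
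\begin{itemize}
\item[(i)] It is NP-hard, under deterministic many-one reductions, to distinguish
\[ \sqrtrank(M)\le n^{\varepsilon}\qquad\text{from}\qquad\sqrtrank(M)>n^{1/2-\varepsilon}. \]
\item[(ii)] For some constant $c=c(\varepsilon)$, there is a deterministic polynomial-time Turing reduction from $\SVP_{d^c}$ to the problem of distinguishing
\[ \sqrtrank(M)\le n^{\varepsilon}\qquad\text{from}\qquad\sqrtrank(M)>n^{1-\varepsilon}. \]
\end{itemize}
\end{theorem}

Thus, for every $\delta>0$, a polynomial-time $n^{1/2-\delta}$-approximation of square root rank would imply P\,=\,NP. An $n^{1-\delta}$-approximation would solve $\SVP$ with a polynomial factor in the worst case, a problem whose hardness underlies lattice-based cryptography \cite{Ajt}. The factor $n$ is achieved trivially. The same conclusions hold for the matrix signing problem of \cite{GSSV}, since the nonnegative square root of $M$ is an integer matrix.

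The hardness assumption in (ii) is not known to follow from P\,$\neq$\,NP; indeed $\SVP_{d^c}$ lies in coNP for $c>1/2$ \cite{AR}. Also, our entries have polynomially many digits, so the theorem does not contain the strong NP-hardness result of \cite{GSSV}.

\subsection{Paper outline}
Section~\ref{sec:cube} introduces the constraint systems from which we reduce and proves that they are hard to solve. Section~\ref{sec:diag} studies how the diagonal of a matrix can be filled in so as to make the rank small. Section~\ref{sec:comb} gives two combinatorial constructions. In Section~\ref{sec:red} we build the matrix $M$ and prove Theorem~\ref{thm:main}. Two open questions are stated in Section~\ref{sec:open}. The earlier ideas that we use are credited where they appear.

\section{Cube systems}\label{sec:cube}

We write $[m]=\{1,\dots,m\}$, and $|z|$ for the number of nonzero letters of a word $z$. The integer $m\geq2$ is fixed throughout this section.

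\begin{definition}
An \emph{$m$-cube system} consists of variables, \emph{relations} $w=\pm w'$ between distinct variables, and \emph{cubes}, which are families of variables $(w_\zeta)_{\zeta\in\{0,1\}^m}$. Its \emph{size} is the total number of variables, relations and cubes.

A \emph{strong solution} is an assignment of values $\pm1$ that satisfies the relations and such that, for each cube, the function $\zeta\mapsto w_\zeta$ depends on at most one coordinate. A \emph{weak solution} is an assignment of odd integers that satisfies the relations and, for each cube, the equation
\begin{equation}\label{eq:cube}
\sum_{\zeta\in\{0,1\}^m}(-1)^{|\zeta|}w_\zeta=0.
\end{equation}
Its \emph{height} is the largest absolute value assigned.
\end{definition}

Every strong solution is a weak solution of height one. We show that it is hard to tell systems with a strong solution from systems with no weak solution of small height.

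\subsection{Long codes}
A \emph{label cover instance} consists of nonempty finite sets $L_u$, together with maps $\pi:L_u\to L_v$ for certain pairs $u\ne v$. A choice of labels $\ell_u\in L_u$ satisfies $\pi$ if $\pi(\ell_u)=\ell_v$. The long code of \cite{BGS} turns such an instance into a cube system. The variables are $w_{u,\zeta}$ for $\zeta\in\{0,1\}^{L_u}$, the cubes are the $m$-dimensional faces of the sets $\{0,1\}^{L_u}$, and the relations are
\[
w_{u,(0,\dots,0)}=-w_{u,(1,\dots,1)},\qquad w_{v,\zeta}=w_{u,\zeta\pi},
\]
where $(\zeta\pi)_\ell=\zeta_{\pi(\ell)}$. Labels that satisfy all the maps give the strong solution $w_{u,\zeta}=(-1)^{\zeta_{\ell_u}}$.

Given a weak solution of height $H$, expand $w_{u,\zeta}=\sum_{T\subseteq L_u}c_{u,T}\prod_{\ell\in T}\zeta_\ell$. Up to sign, $c_{u,T}$ is an alternating sum over a face of dimension $|T|$. Hence:
\begin{itemize}
\item[(L1)] $c_{u,T}$ is an integer of absolute value at most $2^mH$, and it is zero if $|T|\ge m$;
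\item[(L2)] for each $u$ there is a nonempty $T$ with $c_{u,T}\neq0$;
\item[(L3)] for each map $\pi:L_u\to L_v$ we have $c_{v,T}=\sum_{T':\,\pi(T')=T}c_{u,T'}$.
\end{itemize}
Here (L2) holds because an odd integer differs from its negative.

The next proof follows a standard argument for promise constraint satisfaction problems; see \cite{BBKO}.

\begin{proposition}\label{prop:np}
It is NP-hard to distinguish $m$-cube systems that have a strong solution from those that have no weak solution of height one.
\end{proposition}

\begin{proof}
By the PCP and parallel repetition theorems \cite{ALMSS,Raz}, for every $\delta>0$ it is NP-hard to distinguish label cover instances in which all maps can be satisfied from those in which every labeling satisfies less than a fraction $\delta$ of them. Moreover the sizes $|L_u|$ can be bounded in terms of $\delta$. Take $\delta=1/(m2^m)$ and pass to the long code system.

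In a weak solution of height one, each $\zeta\mapsto w_{u,\zeta}$ is a nonconstant Boolean function of degree less than $m$. By the theorem of Nisan and Szegedy \cite{NS}, the set $I_u$ of coordinates on which it depends has at most $m2^m$ elements. By (L3), $I_v\subseteq\pi(I_u)$ for each map $\pi$. Independent uniform labels $\ell_u\in I_u$ therefore satisfy each map with probability at least $\delta$.
\end{proof}

\subsection{Solutions of polynomial height}
Weak solutions of larger height still yield integer solutions of linear equations. The choice of a largest set of labels in the next proof is in the spirit of \cite{BK}.

\begin{lemma}\label{lem:linear}
Let $E\xi=b$ be an integer linear system with at most four unknowns in each equation. One can construct in polynomial time an $m$-cube system with the following properties. If $E\xi=b$ has a $0/1$ solution, then the cube system has a strong solution. If the cube system has a weak solution of height $H$, then there are an integer $g\ne0$ and an integer vector $\xi$ with
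\[ E\xi=gb,\qquad |g|,\ \|\xi\|_\infty\le C_mH, \]
where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
For each set $I$ of at most $4m$ unknowns, let $L_I$ be the set of $0/1$ assignments to $I$ that satisfy all equations supported in $I$. If some $L_I$ is empty, output the system $w=w'$, $w=-w'$, which has no weak solution. Otherwise output the long code system of the restriction maps $L_{I'}\to L_I$ for $I\subsetneq I'$. The first property is clear.

Given a weak solution, let $k$ be the largest integer such that $g:=c_{I,T}\ne0$ for some $I,T$ with $|I|\le4(k-1)$ and $|T|\ge k$. By (L2) for $I=\emptyset$ and by (L1), we have $1\le k<m$. Maximality gives $c_{I',T'}=0$ whenever $|I'|\le 4k$ and $|T'|>k$. In particular $|T|=k$. Fix $\ell_0\in T$.

Let $I'\supseteq I$ with $|I'\setminus I|\le4$. If $T'\subseteq L_{I'}$ has image $T$ in $L_I$ and $c_{I',T'}\neq0$, then $T'\to T$ is a bijection. Let $\ell(T')$ be the element above $\ell_0$. Define a signed measure $\mu_{I'}$ on $L_{I'}$ by placing mass $c_{I',T'}$ at $\ell(T')$ for each such $T'$. By (L3), $\mu_{I'}$ has total mass $g$, and its image in $L_{I''}$ is $\mu_{I''}$ whenever $I\subseteq I''\subseteq I'$.

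Let $\xi_i$ be the integral of the $i$th unknown with respect to $\mu_{I\cup\{i\}}$. It is an integer, and it is bounded as claimed by (L1) and $|L_{I'}|\le2^{4m}$. Each equation holds at every point of $L_{I'}$, where $I'$ is the union of $I$ and the support of the equation. Integrating gives $E\xi=gb$.
\end{proof}

To exclude the zero vector of a lattice we impose a congruence on one coefficient, as in \cite{GMSS}.

\begin{proposition}\label{prop:svp}
For every positive integer $a$ there are a constant $c$ and a polynomial-time algorithm that either solves a given instance of $\SVP_{d^c}$ or outputs a list of $m$-cube systems with the following properties. If $\lambda_1\le\rho$, then some system in the list has a strong solution. If $\lambda_1>d^c\rho$, then no system in the list has a weak solution of height at most $N^a$, where $N$ is its size.
\end{proposition}

\begin{proof}
We may assume that $d$ is large. We first shorten the numbers in the input. Compute an LLL-reduced basis \cite{LLL}; its Gram--Schmidt lengths satisfy $\beta_{i+1}\ge\beta_i/2$. If $\beta_1\le\rho$, then $\lambda_1\le\rho$. Otherwise delete the last basis vector as long as its Gram--Schmidt length exceeds $\rho$. This loses no lattice vector of length at most $\rho$, so if nothing remains then $\lambda_1>\rho$. The remaining $\beta_i$ lie in $[2^{-d}\rho,2^d\rho]$. As the basis is size-reduced, the singular values of the basis matrix $G$ lie between $2^{-O(d)}\rho$ and $2^{O(d)}\rho$. Rescale so that $\rho=2^{Cd}$ for a large integer constant $C$, and round the entries of $G$ to integers. Each length $\|Gu\|$ changes by a factor of at most two. After doubling $\rho$ we have an integer instance of length $d^{O(1)}$, and the gap has shrunk by a factor of at most four.

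Let $p$ be a prime. For each index $i$ and each $0<r<p$, consider the equations
\[ Gu=v,\qquad u_i=r+ph. \]
Write each entry of $u$, $v$ and $h$ as a difference of two binary numbers with unknown digits. Use $\lceil\log_2(\rho+1)\rceil$ digits for $v$. For $u$ and $h$ use enough digits to cover all lattice vectors of length at most $\rho$; by Cramer's rule $d^{O(1)}$ digits suffice. The coefficients of a shortest vector are not all divisible by $p$. Hence, if $\lambda_1\le\rho$, one of these systems has a $0/1$ solution.

Next we shorten the equations. Treat the constant $1$ as an unknown subject to $\xi_0=1$, and rearrange each equation so that both sides are sums of terms $2^j\xi$. Working upward in $j$, replace two terms $2^j\xi+2^j\xi'$ on the same side by $2^j\xi''+2^{j+1}\xi'''$, with new unknowns subject to $\xi+\xi'=\xi''+2\xi'''$. After polynomially many steps each side has at most one term for each $j$, and we equate the two sides digit by digit. Every $0/1$ solution extends to the new system, and the old equations are linear combinations of the new ones.

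Lemma~\ref{lem:linear} now gives cube systems of size $N\le(d+\log p)^{c_1}$, where $c_1$ depends only on $m$. Choose $p$ between $d^{ac_1+1}$ and $2d^{ac_1+1}$, so that $C_mN^a<p$. A weak solution of height at most $N^a$ then yields integers with
\[ Gu=v,\qquad u_i=gr+ph,\qquad 0<|g|<p,\qquad \|v\|_\infty\le8p\rho. \]
Since $p\nmid gr$, we have $u\neq0$, and so $\lambda_1\le8p\sqrt d\,\rho$. We can take $c=ac_1+2$.
\end{proof}

\section{Matrices with an unspecified diagonal}\label{sec:diag}

The \emph{essential rank} $\erk(W)$ of a real square matrix is the least rank of a matrix that agrees with $W$ off the diagonal; see \cite{Kar}. Our first lemma is a form of Wagner's theorem that an almost invariant subspace is close to an invariant one. Quantitative versions of that theorem are due to Kazhdan and Polishchuk \cite{KP} and to Polishchuk and Ryan \cite{PR}. We include a proof of the case that we need.

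\begin{lemma}\label{lem:glue}
Let $p_1,\dots,p_k$ be maps that separate the points of a finite set $Q$. Let $N_i$ be the $0/1$ matrix with $N_i(o,o')=1$ if and only if $p_i(o)\ne p_i(o')$. Then every $W\in\RR^{Q\times Q}$ satisfies
\[ \erk(W)\le4\sum_{i=1}^k\erk(W\circ N_i). \]
\end{lemma}

\begin{proof}
Put $r=\sum_i\erk(W\circ N_i)$. Let $\Gamma$ be the group of products $D=D_1\cdots D_k$, where $D_i$ is a diagonal sign matrix that is constant on the fibers of $p_i$. The matrix $W-D_iWD_i$ depends only on the entries of $W$ in the support of $N_i$, so its rank is at most $2\erk(W\circ N_i)$. By telescoping, $\rank(W-DWD)\le2r$ for all $D\in\Gamma$.

For subspaces of $\RR^Q\oplus\RR^Q$ put $\delta(H,G)=\dim H+\dim G-2\dim(H\cap G)$. Let $G$ be the graph of $W$, and let $\Gamma$ act on both summands. Then $DG$ is the graph of $DWD$, so $\delta(G,DG)\le4r$. Let $\Phi(H)$ be the average of $\delta(H,DG)$ over $D\in\Gamma$. The dimension formula for sums of subspaces gives
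\[ \Phi(H+H')+\Phi(H\cap H')\le\Phi(H)+\Phi(H'). \]
The minimizers of $\Phi$ are therefore closed under intersection. The smallest minimizer $H$ is unique, hence invariant under $\Gamma$, and so $\delta(H,G)=\Phi(H)\le\Phi(G)\le4r$.

Distinct points of $Q$ define distinct characters of $\Gamma$. Thus $H=\bigoplus_{o\in Q}H_o$ with $H_o\subseteq\RR^2$. Let $Q_0$ be the set of $o$ with $(0,1)\in H_o$. Since $G$ is a graph, $|Q_0|\le\dim H-\dim(H\cap G)$. Choose a diagonal matrix $\Lambda$ such that $H_o\subseteq\RR\cdot(1,\Lambda_{oo})$ for $o\notin Q_0$. If $(\xi,W\xi)\in H\cap G$, then $(W-\Lambda)\xi$ is supported on $Q_0$. Hence
\[ \rank(W-\Lambda)\le\dim G-\dim(H\cap G)+|Q_0|\le\delta(H,G)\le4r.\qedhere \]
\end{proof}

The two parts of the next lemma are responsible for the two exponents in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:diag}
Let $T$ be a real $q\times q$ matrix with off-diagonal entries $\pm1$ and rank at most $r$, where $r\ge1$.
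\begin{itemize}
\item[(i)] All but at most $2r^2$ diagonal entries are $\pm1$.
\item[(ii)] All but at most $2r\log_2(q+1)$ diagonal entries are odd integers of absolute value at most $q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Subtracting the all-ones matrix from $T\circ T$ leaves a diagonal matrix of rank at most $r^2+1$.

(ii) We may assume $q\ge2$. Let $I$ index a basis among the columns, and let $k$ be the number of indices outside $I$ whose diagonal entry is exceptional. The corresponding rows have entries $\pm1$ in the columns $I$, so their subset sums take at most $(k+1)^r$ values there. Suppose that $2^k>(k+1)^r$. Then a nontrivial combination of these rows with coefficients in $\{0,\pm1\}$ vanishes in the columns $I$, and hence in all columns. By parity it involves an even number of rows. If $o$ is one of them, column $o$ expresses $T_{oo}$ as a sum of an odd number of signs, fewer than $q$. This is a contradiction. So $k\le r\log_2(q+1)$, and $I$ contributes at most $r$ further exceptions.
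\end{proof}

\begin{example}\label{ex:pairs}
Index the rows and columns by the two-element subsets of $[k]$, and put $T_{A,B}=2|A\cap B|-1$. The rank is at most $k+1$, and all $\binom k2$ diagonal entries equal $3$. Thus the quadratic bound in (i) has the right order.
\end{example}

\section{Two combinatorial constructions}\label{sec:comb}

Fix an integer $b\ge2$ and put $\eta=1/b$.

\subsection{Sets that must meet}
The first construction lets us make two conditions on a word incompatible, although each of them looks at only a small fraction of the letters.

\begin{lemma}\label{lem:tour}
There are positive integers $s$ and $m=bs$, and a map $A$ from the $s$-subsets of $[m]$ to the $s$-subsets of $[m]$, such that for all $B,B'$
\[ A(B)\cap B'\ne\emptyset\quad\text{or}\quad A(B')\cap B\neq\emptyset. \]
\end{lemma}

\begin{proof}
Choose $k$ with $(1-\eta)^k<\eta$. By a theorem of Erd\H{o}s \cite{Erd}, there is a tournament on some set $[h]$ in which every set of at most $k$ vertices is beaten by a common vertex. Identify $[m]$ with $[b]^h$. Let $A_j$ consist of the words whose $j$th letter is $1$, so that $|A_j|=s:=m/b$. A set that misses $k$ of the $A_j$ has at most $(1-\eta)^km<s$ elements. For each $s$-set $B$ we can therefore choose a vertex $j(B)$ that beats every $j$ with $A_j\cap B=\emptyset$. Put $A(B)=A_{j(B)}$. If both intersections were empty, then $j(B)$ and $j(B')$ would beat each other.
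\end{proof}

\subsection{Induced matchings in many colors}
The second construction is a set of matrix positions that splits, in many different ways, into induced matchings of almost linear average size. The submatrices spanned by the matchings of the $c$th splitting have color $c$ off their diagonals. Obtaining large induced matchings from lattice points on spheres is an idea that goes back to Behrend's progression-free sets \cite{Beh}; see Alon, Moitra and Sudakov \cite{AMS}. To get many colors we use the real embeddings of a number field, followed by concatenation with a code.

\begin{lemma}\label{lem:colors}
Given $k\ge2$, one can construct in time $k^{O(1)}$ an integer $K$ with $k\le K\le k^{O(1)}$, a nonempty set $\Omega\subseteq[K]\times[K]$, equivalence relations $\sim_1,\dots,\sim_k$ on $\Omega$, and a map $\kappa:[K]\times[K]\to\{0,1,\dots,k\}$ such that:
\begin{itemize}
\item[(a)] $\kappa=0$ on $\Omega$;
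\item[(b)] $\kappa(x,y')=c$ whenever $(x,y)\sim_c(x',y')$ and $(x,y)\neq(x',y')$;
\item[(c)] each $\sim_c$ has at most $|\Omega|/K^{1-\eta}$ classes.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta=\eta/4$ and $a=4^{1/\theta}$. We first construct one fixed example $(K_0,\Omega_0,\kappa_0)$ with $a$ colors, with $\theta$ in place of $\eta$, and with $K_0\ge2^{1/\theta}$.

Let $\omega$ be a totally real algebraic integer of degree $t\ge a$, for instance $2\cos(2\pi/p)$ for a large prime $p$. For $j\in[a]$ choose $\gamma_j\in\ZZ[\omega]$ with exactly $j$ negative values among its $t$ real embeddings. A suitable linear polynomial in $\omega$ will do. Fix an integer $d>4/\theta$ and let
\[ X=\Big\{\sum_{i=0}^{t-1}n_i\omega^i\,:\,n_i\in[H]\Big\}^d,\qquad K_0=|X|=H^{td}, \]
where $H$ is large. The product $x\cdot y=\sum_ix_iy_i$ takes $O(H^{2t})$ values on $X\times X$. Hence, for some $\alpha$ and $\beta$, the set
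\[ \Omega_0=\{(x,y)\in X\times X\,:\,x\cdot x=\alpha,\ x\cdot y=\beta\} \]
has at least a constant times $K_0^{2-4/d}$ elements. Declare $(x,y)\sim_j(x',y')$ if $y-\gamma_jx=y'-\gamma_jx'$. This relation has $O(K_0)$ classes, which gives (c) for large $H$.

Let $\kappa_0(x,y)$ be the number of embeddings in which $\beta-x\cdot y$ is negative, or $0$ if that number exceeds $a$. Then (a) holds. For distinct pairs $(x,y)\sim_j(x',y')$ the vector $v=x'-x$ is nonzero, and $x\cdot x=x'\cdot x'$ gives $2x\cdot v=-v\cdot v$. Therefore
\[ 2(\beta-x\cdot y')=-2\gamma_j\,x\cdot v=\gamma_j\,(v\cdot v). \]
Since $v\cdot v$ is positive in every embedding, (b) follows.

Now put $\ell=\lceil\log_2k\rceil$ and $K=K_0^\ell$, and identify $[K]$ with $X^\ell$. A word in $[a]^\ell$ agrees in more than $\theta\ell$ places with at most $2^\ell a^{(1-\theta)\ell}=a^\ell/2^\ell$ words. We can thus greedily choose words $\sigma^1,\dots,\sigma^k$, any two of which agree in at most $\theta\ell$ places. In the same way choose $\Omega\subseteq\Omega_0^\ell$ such that any two of its elements differ in more than $\theta\ell$ places and
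\[ |\Omega|\ge\frac{|\Omega_0|^\ell}{2^\ell|\Omega_0|^{\theta\ell}}\ge|\Omega_0|^\ell K^{-3\theta}. \]
Let $\sim_c$ be the product of the relations specified by the letters of $\sigma^c$, restricted to $\Omega$. It has at most $|\Omega_0|^\ell/K^{1-\theta}\le|\Omega|/K^{1-4\theta}$ classes.

Set $\kappa(x,y)=c$ if the word $(\kappa_0(x_i,y_i))_{i\le\ell}$ has more than $\theta\ell$ nonzero letters and agrees with $\sigma^c$ at all of them. At most one $c$ qualifies, and we set $\kappa(x,y)=0$ if none does. Properties (a) and (b) follow from those of $\kappa_0$ and the choice of $\Omega$.
\end{proof}

\section{From cube systems to square root rank}\label{sec:red}

Fix $b\ge9$, put $\eta=1/b$, and take $m$, $s$ and $A$ from Lemma~\ref{lem:tour}. In this section all implied constants depend only on $b$.

\begin{theorem}\label{thm:red}
An $m$-cube system of size $N\geq2$ can be converted in polynomial time into an $n\times n$ integer matrix $F$, with $N\le n\le N^{O(1)}$, such that $M=F\circ F$ has rank at most $n^{9\eta}$ and the following hold.
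\begin{itemize}
\item[(a)] If the system has a strong solution, then $\sqrtrank(M)\le n^{6\eta}$.
\item[(b)] If $\sqrtrank(M)\le n^{1/2-4\eta}$, then the system has a weak solution of height one.
\item[(c)] If $\sqrtrank(M)\le n^{1-7\eta}$, then the system has a weak solution of height at most $n$.
\end{itemize}
\end{theorem}

The proof occupies the next three subsections. Each entry of $F$ involves at most two adjacent nodes of a certain graph, so the sign chosen at that entry carries only local information. We will show that if the signs produce low rank, then the information about all nodes extrapolates to a common position of the matrix, where it forms a weak solution.

\subsection{The construction}
We first pass to constraints that have two unknowns each. The unknowns are functions $f_u$ on $\{0,1\}^m$, and a constraint $e$ has the form
\[ \varphi_e(z)f_u(z)=\pm\varphi_e(z)f_{u'}(z)\quad\text{for all }z, \]
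with a fixed sign, where $u\ne u'$ and $\varphi_e$ is one of the functions $1$, $z_i$, $1-z_i$.

Discard the variables that occur in no relation and no cube. There is an unknown $f_w$ for each remaining variable $w$, and a constraint $f_w=\pm f_{w'}$ for each relation $w=\pm w'$. For each cube $(w_\zeta)$ put $f_{0,\zeta}=f_{w_\zeta}$, and add new unknowns $f_{\alpha,\zeta}$ for $\alpha,\zeta\in\{0,1\}^m$ with $\alpha\neq0$. If $i$ is the first index with $\alpha_i=1$, impose
\begin{equation}\label{eq:shift}
(1-z_i)f_{\alpha,\zeta}=(1-z_i)f_{\alpha^{(i)},\zeta},\qquad z_if_{\alpha,\zeta}=z_if_{\alpha^{(i)},\zeta^{(i)}},
\end{equation}
where the superscript $(i)$ flips the $i$th bit. By induction on $|\alpha|$, these constraints are equivalent to
\begin{equation}\label{eq:shift2}
f_{\alpha,\zeta}(z)=f_{0,\zeta\oplus\alpha z}(z),
\end{equation}
where $\alpha z$ is the coordinatewise product and $\oplus$ is addition modulo two.

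Form the bipartite graph whose \emph{nodes} are the unknowns and the constraints, each constraint being joined to its two unknowns. We call its edges \emph{colors}. Give them signs $\chi_c$ so that constraint $e$ reads
\begin{equation}\label{eq:constraint}
\chi_{eu}\varphi_ef_u=\chi_{eu'}\varphi_ef_{u'}.
\end{equation}
Put $\varphi_u=1$ for every unknown $u$. Let $C$ be the set of colors and $C_v\neq\emptyset$ the set of colors at the node $v$. Define the alphabets $\Sigma=\{0,1\}\sqcup C$ and $\Sigma_v=\{0,1\}\sqcup C_v$. A function on $\{0,1\}^m$ is extended to $\Sigma^m$ by reading every color as $0$.

For a node $v$ and an $s$-set $B\subseteq[m]$, let $P_{v,B}:\Sigma^m\to\{0,1\}$ be the indicator of the condition
\[ z_i\in C_v\ \text{ for all } i\in B\qquad\text{and}\qquad z_i\in\Sigma_v\ \text{ for all }i\in A(B). \]
Call $v$ \emph{active} at $z$ if $\varphi_v(z)P_{v,B}(z)=1$ for some $B$. If two distinct nodes $v,v'$ are active at $z$, then by Lemma~\ref{lem:tour} some letter of $z$ lies in $C_v\cap C_{v'}$, so the nodes are adjacent. As the graph is bipartite, at most two nodes are active at any word. If a constraint $e$ and an unknown $u$ are both active at $z$, put $g_e(z)=\chi_{eu}$. In all other cases put $g_v(z)=1$. In particular $g_u=1$ for every unknown $u$.

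Apply Lemma~\ref{lem:colors} with $k$ a sufficiently large constant multiple of $N$, and identify $\Sigma\setminus\{0\}$ with a subset of $[k]$. Replace the unused values of $\kappa$ by $0$. Our rows and columns are indexed by $[K]^m$. Thus $n=K^m$ and $K\le K^s=n^\eta$, and we may assume that $n$ exceeds any given constant. To the position $(x,y)$ we attach the word
\[ z(x,y)=(\kappa(x_1,y_1),\dots,\kappa(x_m,y_m))\in\Sigma^m. \]
In this way every function on $\Sigma^m$ becomes an $n\times n$ matrix. A function of only $t$ letters gives a matrix with at most $K^t$ distinct rows, and so of rank at most $K^t$.

Number the pairs $(v,B)$ by $j(v,B)\in\{0,\dots,J-1\}$, and note that $N\le n^\eta$ and $J=O(n^\eta)$. With $\tau=n!J^n+1$, define
\[ F=\sum_{v,B}\tau^{j(v,B)}\,g_v\varphi_vP_{v,B},\qquad M=F\circ F. \]
These matrices can be computed in polynomial time. The product $g_vg_{v'}$ is constant on the words at which both $v$ and $v'$ are active. Hence $M$ is a sum of $J^2$ functions of at most $4s+2\le6s$ letters each, and $\rank(M)=O(n^{8\eta})$.

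\subsection{The upper bound}
Suppose that we have a strong solution. Let $f_w$ be the constant function with the value of $w$, and define $f_{\alpha,\zeta}$ by \eqref{eq:shift2}. All constraints hold, and each $f_u$ is a $\pm1$-valued function of at most one letter. For a constraint $e$ put $f_e=\chi_{eu}f_u$, where $u$ is one of its unknowns. By \eqref{eq:constraint}, this identity holds for both unknowns of $e$ wherever $\varphi_e=1$. Consider
\[ F'=\sum_{v,B}\tau^{j(v,B)}\,f_v\varphi_vP_{v,B}. \]
Where no node is active, $F'=F=0$. Where only $v$ is active, $F'=f_vF$. Where $e$ and $u$ are both active, we have $f_e=g_ef_u$ and so $F'=f_uF$. Thus $F'\circ F'=M$. Each term of $F'$ depends on at most $2s+2\le4s$ letters, so $\rank(F')=O(n^{5\eta})$. This proves (a).

\subsection{The lower bound}
Every entrywise square root of $M$ has the form $S\circ F$ for a sign matrix $S$. Suppose that $\rank(S\circ F)\le R$, where $R\ge1$. Put $W_v=S\circ(g_v\varphi_v)$, so that $W_u=S$ for every unknown $u$.

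\medskip\noindent\emph{Step 1: separating the terms.}
Replace $\tau$ by an indeterminate in $S\circ F$. Each minor becomes an integer polynomial with coefficients of absolute value at most $n!J^n<\tau$. If such a polynomial vanishes at $\tau$ then it is zero, because otherwise $\tau$ would divide its lowest nonzero coefficient. The rank is therefore at most $R$ for every value of the indeterminate. Interpolation at $J$ points gives
\begin{equation}\label{eq:sep}
\rank(W_v\circ P_{v,B})\le JR\qquad\text{for all }v,B.
\end{equation}

\medskip\noindent\emph{Step 2: passing to matrices indexed by positions.}
Greedily choose $\cD\subseteq\Omega^m$ such that any two of its elements differ in more than $s$ coordinates and $|\cD|\ge2^{-m}|\Omega|^{m-s}$. Put $L=|\Omega|^m/n^{1-\eta}$. Since $|\Omega|\le K^2$,
\begin{equation}\label{eq:size}
|\cD|\ge2^{-m}n^{1-3\eta}L.
\end{equation}
Each element of $\cD$ is a position $o=(x,y)$ of our matrices, with coordinates $o_i=(x_i,y_i)\in\Omega$. Say that a pair $o=(x,y)$, $o'=(x',y')$ has \emph{type} $z\in\Sigma^m$ if
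\[ o_i=o_i'\ \text{ when }z_i=0,\qquad o_i\ne o_i'\text{ and }o_i\sim_{z_i}o_i'\ \text{ when }z_i\neq0. \]
In that case $z(x,y')=z$ by Lemma~\ref{lem:colors}.

For an $n\times n$ matrix $W$, let $W[z]$ be the $\cD\times\cD$ matrix whose entry is $(-1)^{|z|}W(x,y')$ at the pairs of type $z$ and zero elsewhere. Write $\lt{a}$ for the basis vector of $\RR^\Sigma$ indexed by the letter $a$. Identify $z$ with $\lt{z_1}\otimes\dots\otimes\lt{z_m}$ and extend $W[\,\cdot\,]$ linearly. In the tensor products below, the factor with index $i$ always occupies the $i$th place.

If the word $\sigma$ has no zero letter, then $W[\bigotimes_i(\lt0-\lt{\sigma_i})]$ has entry $W(x,y')$ when $o_i\sim_{\sigma_i}o_i'$ for all $i$, and zero otherwise. This matrix is block diagonal, and by Lemma~\ref{lem:colors}(c) it has at most $L$ blocks. Hence
\begin{equation}\label{eq:block}
\rank W\Big[\bigotimes_{i}(\lt0-\lt{\sigma_i})\Big]\le L\rank(W).
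\end{equation}

We write $X\equiv Y$ if $\rank(X-Y)=O(n^{\eta}JRL)$. Each congruence below is a linear combination of $O(1)$ earlier ones, so the implied constants stay bounded. We claim that
\begin{equation}\label{eq:diff}
W_v\Big[\bigotimes_{i\in B}\lt{\sigma_i}\otimes\bigotimes_{i\notin B}(\lt{a_i}-\lt{\sigma_i})\Big]\equiv0
\end{equation}
whenever $|B|=s$, $\sigma_i\in C_v$ for $i\in B$, and $a_i,\sigma_i\in\Sigma_v$ for $i\notin B$. Since
\[ \lt{a}-\lt{a'}=(\lt0-\lt{a'})-(\lt0-\lt a), \]
it is enough to treat the case in which $a_i=0$ and $\sigma_i\ne0$ for all $i\notin B$. On $\prod_i\{0,\sigma_i\}$, the function $P_{v,B}$ is then the indicator of the words that agree with $\sigma$ on $B$. So the left side of \eqref{eq:diff} equals $(-1)^s(W_v\circ P_{v,B})[\bigotimes_i(\lt0-\lt{\sigma_i})]$. The claim follows from \eqref{eq:sep} and \eqref{eq:block}.

\medskip\noindent\emph{Step 3: a matrix-valued solution of the constraints.}
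For a node $v$, a word $\sigma\in C_v^m$ and $z\in\{0,1\}^m$, define
\begin{equation}\label{eq:f}
f_v^\sigma(z)=\sum_{\substack{G\subseteq[m]\\|G|<m-s}}W_v\Big[\bigotimes_{i\in G}(\lt{z_i}-\lt{\sigma_i})\otimes\bigotimes_{i\notin G}\lt{\sigma_i}\Big].
\end{equation}
No term depends on all coordinates of $z$, and so
\begin{equation}\label{eq:top}
\sum_{z\in\{0,1\}^m}(-1)^{|z|}f_v^\sigma(z)=0.
\end{equation}
Fix $j\in[m]$. By \eqref{eq:diff}, we may add to \eqref{eq:f} the terms with $|G|=m-s$ and $j\in G$ without changing it up to $\equiv$. Combining the terms for $G$ and $G\cup\{j\}$ then gives
\begin{equation}\label{eq:fj}
f_v^\sigma(z)\equiv\sum_{\substack{G\subseteq[m]\setminus\{j\}\\|G|<m-s}}W_v\Big[\lt{z_j}\otimes\bigotimes_{i\in G}(\lt{z_i}-\lt{\sigma_i})\otimes\bigotimes_{i\notin G\cup\{j\}}\lt{\sigma_i}\Big].
\end{equation}
The right side does not involve $\sigma_j$. Changing one letter at a time, we see that $f_v^\sigma(z)\equiv f_v^{\sigma'}(z)$ for all $\sigma,\sigma'\in C_v^m$. We fix one $\sigma$ for each node and write $f_v$ for $f_v^\sigma$.

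Let $c=eu$ be a color, and choose $j$ such that $\varphi_e$ depends only on the $j$th letter. Apply \eqref{eq:fj} to both $e$ and $u$ with $\sigma=(c,\dots,c)$. Every word $z'$ in the expansion lies in $\{0,1,c\}^m$, has $z_j'=z_j$, and has at least $s$ letters equal to $c$. At such a word $u$ is active, and $e$ is active exactly when $\varphi_e(z)=1$. Therefore $W_e[z']=\chi_{eu}\varphi_e(z)W_u[z']$, and
\[ f_e(z)\equiv\chi_{eu}\varphi_e(z)f_u(z). \]
This holds for both unknowns of $e$, so the functions $f_u$ satisfy every constraint \eqref{eq:constraint} up to $\equiv$.

In particular $f_w(0)\equiv\pm f_{w'}(0)$ for each relation $w=\pm w'$. For each cube, \eqref{eq:shift2} holds up to $\equiv$, and together with \eqref{eq:top} it yields
\begin{equation}\label{eq:cubef}
\begin{aligned}
0=\sum_{\alpha,\zeta,z}(-1)^{|\zeta|+|z|}f_{\alpha,\zeta}(z)
&\equiv\sum_{\zeta,z}(-1)^{|\zeta|+|z|}f_{w_\zeta}(z)\sum_\alpha(-1)^{|\alpha z|}\\
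&=2^m\sum_\zeta(-1)^{|\zeta|}f_{w_\zeta}(0).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: the matrices $f_w(0)$ are close to diagonal.}
Fix a variable $w$ and a color $c\in C_w$. The product of $m$ copies of $\sim_c$ divides $\cD$ into at most $L$ classes. Let $Q$ be one of them, and let $S_Q$ be the $Q\times Q$ matrix with entry $S(x,y')$ at $(o,o')$. For $B\subseteq[m]$, let $N_B$ be the indicator of the pairs in $Q$ that differ in every coordinate of $B$. Within $Q$ we have $o_i\ne o'_i$ if and only if $\kappa(x_i,y_i')=c$. It follows that $\rank(N_B)\le K^{|B|}$. It also follows that distinct elements of $Q$ lie in distinct rows $x$, so $|Q|\le n$.

If $|B|=s$, then $S_Q\circ N_B$ is a submatrix of $W_w\circ P_{w,B}$, and by \eqref{eq:sep} its rank is at most $JR$. If $|B|<s$, then the coordinates outside $B$ separate the points of $Q$, and Lemma~\ref{lem:glue} gives
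\[ \erk(S_Q\circ N_B)\le4\sum_{i\notin B}\erk(S_Q\circ N_{B\cup\{i\}}). \]
By descending induction, $\erk(S_Q)\le(4m)^sJR$. Choose a matrix $T_Q$ of rank at most $(4m)^sJR$ that agrees with $S_Q$ off the diagonal. Let $T=\bigoplus_QT_Q$, and let $\Lambda_w$ be the diagonal part of $T$.

For $z\in\{0,c\}^m$, let $T[z]$ be $(-1)^{|z|}$ times the part of $T$ supported on the pairs of type $z$, and extend linearly as before. Then $T[0]=\Lambda_w$, while $T[z]=W_w[z]$ for $z\ne0$. Expanding $\lt0=(\lt0-\lt c)+\lt c$ in every coordinate gives
\[ \Lambda_w=\sum_{G\subseteq[m]}T\Big[\bigotimes_{i\in G}(\lt0-\lt c)\otimes\bigotimes_{i\notin G}\lt c\Big]. \]
The terms with $|G|<m-s$ add up to $f_w^{(c,\dots,c)}(0)$. Each other term equals $\pm\bigoplus_Q(T_Q\circ N_B)$, where $B=[m]\setminus G$ has at most $s$ elements. Its rank is $O(K^sJRL)$. We conclude that $f_w(0)\equiv\Lambda_w$.

\medskip\noindent\emph{Step 5: choosing a position.}
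Each $o\in\cD$ defines an assignment $w\mapsto\Lambda_w(o,o)$. By Steps 3 and 4, the diagonal matrices $\Lambda_w$ satisfy every relation and every equation \eqref{eq:cube} up to $\equiv$. The rank of a diagonal matrix is its number of nonzero entries. So the assignment satisfies all relations and cube equations, except for
\[ O(Nn^\eta JRL)=O(n^{3\eta}RL) \]
choices of $o$.

Now apply Lemma~\ref{lem:diag} to the matrices $T_Q$, of which there are at most $NL$ over all variables. By part (i), all values of the assignment are $\pm1$, except for $O(NL(JR)^2)=O(n^{3\eta}R^2L)$ choices of $o$. By part (ii), all values are odd integers of absolute value at most $n$, except for $O(NLJR\log n)=O(n^{3\eta}RL)$ choices of $o$.

We use the first bound when $R\le n^{1/2-4\eta}$ and the second when $R\le n^{1-7\eta}$. In either case $O(n^{1-4\eta}L)$ positions are excluded. By \eqref{eq:size} some position remains, since $n$ is large. This proves (b) and (c), and completes the proof of Theorem~\ref{thm:red}.\qed

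\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $b\ge9/\varepsilon$. Part (i) follows from Proposition~\ref{prop:np} and Theorem~\ref{thm:red}(a),(b). For part (ii), let $a$ be an integer such that $n\le N^a$ in Theorem~\ref{thm:red}, and convert every system in the list of Proposition~\ref{prop:svp} into a matrix. If $\lambda_1\le\rho$, then by (a) one of these matrices has square root rank at most $n^\varepsilon$. If $\lambda_1>d^c\rho$, then by (c) all of them have square root rank above $n^{1-\varepsilon}$.
\end{proof}

\begin{example}
Apply Theorem~\ref{thm:red} to systems of growing size that contain the relations $w=w'$ and $w=-w'$. With no complexity assumption, this gives explicit $n\times n$ matrices of perfect squares with rank at most $n^\varepsilon$ and square root rank above $n^{1-\varepsilon}$. The lower bounds of \cite[Example~5.18]{FGPRT} and \cite{LW} rely on irrational square roots and do not apply to such matrices.
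\end{example}

\section{Open questions}\label{sec:open}

The exponent $1/2$ in Theorem~\ref{thm:main}(i) enters only through Lemma~\ref{lem:diag}(i). By Example~\ref{ex:pairs} that lemma cannot be improved, so the following would need a different argument.

\begin{problem}
Is it NP-hard to approximate square root rank within $n^{1-\varepsilon}$ for every $\varepsilon>0$?
\end{problem}

Large entries are used only in Step 1 of the lower bound.

\begin{problem}
Does Theorem~\ref{thm:main} hold for matrices whose entries are bounded by a polynomial in $n$?
\end{problem}

\end{document}
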